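\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}

\title{\LARGE\bf A Short Proof of the Guarantees for Locally Penalized Cross-Estimate Federated Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Constrained personalized federated learning (FL) gives every agent its own model and its own private feasible set. Ebrahimi, Burbano, and Yousefian introduced the method PCE-FedAvg for this setting and proved that $\mathcal{O}(\epsilon^{-2})$ communication rounds suffice for suboptimality $\epsilon$, and $\mathcal{O}(\epsilon^{-1})$ rounds for agent-wise squared infeasibility $\epsilon$. Their proof uses coupled estimates of the consensus error and of the optimality gap of a penalized problem. We give a short proof in which this coupling does not arise. Keeping one negative term in a textbook inequality for smooth convex functions, we compare the output of the method with an arbitrary point, at the cost of one telescoping sum and one use of the Cauchy--Schwarz inequality. We then take that point to be a solution of the constrained problem, where all penalties and their gradients vanish. The full theorem follows under the original assumptions and stepsizes, with explicit constants.
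\end{abstract}

\section{INTRODUCTION}

\noindent In federated learning (FL), agents take several stochastic gradient steps on their own data between rounds of averaging at a server~\cite{mcmahan}. When the agents also have different constraints, there may be no single model that all of them can use. For this situation, Ebrahimi, Burbano, and Yousefian~\cite{eby} formulated the problem
\begin{align}
\min_{\bx}\quad &f(\bx)\triangleq\tfrac1m\textstyle\sum_{i=1}^m\left(f_i(\bar x)+\tfrac{\sigma_i}{2}\|x_i-\bar x\|^2\right)\nonumber\\
\text{s.t.}\quad &x_i\in X_i\subseteq\mathbb{R}^n,\qquad\forall i\in[m].\tag{CP-FL}\label{prob}
\end{align}
Here $\bx=(x_1,\ldots,x_m)\in\mathbb{R}^{mn}$ stacks the models, $\bar x\triangleq\frac1m\sum_ix_i$ is their mean, $\sigma_i>0$, and $f_i\triangleq\E_{\xi_i\sim\mathcal{D}_i}[\tilde f_i(\cdot,\xi_i)]$ is the expected loss of agent $i$. Their method, PCE-FedAvg, is local stochastic gradient descent (local SGD) on $\mathbb{R}^{mn}$, with agent $i$ penalizing the squared distance of the $i$-th block from $X_i$. Their main result~\cite[Theorem~4.4]{eby} bounds the number of rounds needed to control the objective gap from both sides and the infeasibility of each agent. This paper gives a simpler proof of that result.

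To see the idea, note that local SGD incurs two errors, one from the length of the averaged step and one from the drift of the agents within a round. Each is at most a multiple of the mean squared stochastic gradient. The proof in~\cite{eby} estimates those gradients by moving them from the local iterates to the averaged iterate, and from there to the penalized minimizer. The first move brings back the drift and the second brings back the optimality gap, so the estimates depend on one another. We leave the gradients at the local iterates. There, convexity and smoothness supply a negative term that pays for both errors at once. The argument does not require the comparison point to minimize the penalized objective, so we are free to choose a feasible one.

\textbf{Related Work.} The analysis in~\cite{eby} consists of seven lemmas and two propositions, and it is the only earlier proof of the theorem known to us. Its core parallels the heterogeneous-data analysis of Khaled, Mishchenko, and Richt\'arik~\cite[Theorem~5]{khaled}, which tracks the averaged iterate as in Stich~\cite{stich}. We track this iterate too. Koloskova et al.~\cite{koloskova} likewise pair a descent lemma with a consensus recursion, and Patel et al.~\cite{patel} obtain sharper rates under second-order heterogeneity by a self-bounding argument. The drift is easier to control when the local gradients are uniformly close to each other~\cite{woodworth}, but the local objectives here do not have that property.

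The idea closest to ours comes from shuffled and incremental gradient methods. Mishchenko, Khaled, and Richt\'arik~\cite{mishchenko} absorb the deviation within an epoch by Bregman divergences at the points where the gradients are queried, and Cai and Diakonikolas~\cite{cai} and Liu and Zhou~\cite{liu} prove related estimates with an arbitrary reference point. We adapt this device to local SGD and use it to take the penalty out of the error bound. Our two steps concerning penalties are known: limit points of penalized minimizers solve the constrained problem~\cite[Theorem~17.1]{nocedal}, and a penalized gap controls both suboptimality and infeasibility (see~\cite[Lemma~1]{trandinh} and~\cite[Proposition~5.9]{eby}). Both are proved below in the form needed.

\textbf{Contributions.} This paper offers the following.
\begin{itemize}
\item[-] We bound the penalized gap of PCE-FedAvg against an arbitrary point (Proposition~\ref{prop}). This one calculation replaces Lemmas~5.4--5.7 and Proposition~5.8 of~\cite{eby}. It needs no self-bounding inequality for the consensus error, and it never estimates a gradient by the optimality gap.
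\item[-] We compare with a feasible point. This removes the need to control the penalty gradients at the penalized minimizer, which is the purpose of~\cite[Lemma~5.3]{eby}.
\item[-] We obtain all three parts of~\cite[Theorem~4.4]{eby} with explicit thresholds on the number of rounds. The terms of the original bounds that involve the smoothness constant turn out to be unnecessary.
\end{itemize}

\textbf{Notation.} We write $[m]\triangleq\{1,\ldots,m\}$ and use Euclidean norms and inner products. The projection onto a closed convex set $Y$ is $\Pi_Y[\cdot]$, and $\dist(\cdot,Y)$ is the distance to $Y$. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. We set $X\triangleq\prod_{i=1}^mX_i$ and $d(\bx)\triangleq\dist(\bx,X)$, so that $d^2(\bx)=\sum_i\dist^2(x_i,X_i)$.

\section{The PCE-FedAvg Algorithm}

Algorithm~\ref{alg} restates the method of~\cite{eby} with $R$ rounds of $H$ local steps. Let $T_r\triangleq rH$ and $K\triangleq RH$. Agent $i$ holds a vector $\bx_{i,k}=(x^{(1)}_{i,k},\ldots,x^{(m)}_{i,k})\in\mathbb{R}^{mn}$, whose $j$-th block estimates the model of agent $j$.

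\begin{algorithm}[ht]
\caption{PCE-FedAvg~\cite{eby}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} random $\bar\bx_0\in\mathbb{R}^{mn}$, stepsize $\gamma>0$, penalty parameter $\rho>0$, integers $R$ and $H$.
\For{$r=0,\ldots,R-1$}
\State The server broadcasts $\bar\bx_{T_r}$, and every agent sets $\bx_{i,T_r}:=\bar\bx_{T_r}$.
\For{$k=T_r,\ldots,T_{r+1}-1$, and all $i\in[m]$ in parallel}
\State Draw $\xi_{i,k}\sim\mathcal{D}_i$. Set $\bar x_{i,k}:=\frac1m\sum_jx^{(j)}_{i,k}$ and $\tilde g_{i,k}:=\nabla\tilde f_i(\bar x_{i,k},\xi_{i,k})$.
\State $x^{(i)}_{i,k+1}:=x^{(i)}_{i,k}-\gamma\big(\frac1m\tilde g_{i,k}+\sigma_i\frac{m-1}{m}(x^{(i)}_{i,k}-\bar x_{i,k})+\rho(x^{(i)}_{i,k}-\Pi_{X_i}[x^{(i)}_{i,k}])\big)$.
\State $x^{(j)}_{i,k+1}:=x^{(j)}_{i,k}-\gamma\big(\frac1m\tilde g_{i,k}-\frac{\sigma_i}{m}(x^{(i)}_{i,k}-\bar x_{i,k})\big)$ for $j\neq i$.
\EndFor
\State The server computes $\bar\bx_{T_{r+1}}:=\frac1m\sum_i\bx_{i,T_{r+1}}$.
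\EndFor
\end{algorithmic}
\end{algorithm}

In the analysis, $\bx_{i,T_r}$ always means the value after averaging. We define $\bar\bx_k\triangleq\frac1m\sum_i\bx_{i,k}$ for every $k$. The guarantees concern $\widehat\bx_K\triangleq\frac1K\sum_{k=0}^{K-1}\bar\bx_k$, whose $i$-th block is denoted by $\widehat x^{(i)}_K$.

\noindent\textbf{History of the method.} Let $\mathcal{F}_k$ be the $\sigma$-algebra generated by $\bar\bx_0$ and all $\xi_{i,t}$ with $t<k$. The vectors $\bx_{i,k}$ and $\bar\bx_k$ are $\mathcal{F}_k$-measurable, and each new sample $\xi_{i,k}$ is independent of $\mathcal{F}_k$.

\section{Methodology}

Following~\cite{eby}, define $A,B_i\in\mathbb{R}^{n\times mn}$ by $A\bx=\bar x$ and $B_i\bx=x_i$. Direct multiplication gives
\begin{equation}\label{eq:matrices}
AA^\top=\tfrac1mI_n,\quad B_iB_i^\top=I_n,\quad(B_i-A)(B_i-A)^\top=\tfrac{m-1}{m}I_n,\quad A(B_i-A)^\top=0.
\end{equation}
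The local and global penalized objectives are
\begin{align*}
G_{i,\rho}(\bx)&\triangleq f_i(A\bx)+\tfrac{\sigma_i}{2}\|(B_i-A)\bx\|^2+\tfrac\rho2\dist^2(B_i\bx,X_i),\\
G_\rho(\bx)&\triangleq\tfrac1m\textstyle\sum_{i=1}^mG_{i,\rho}(\bx)=f(\bx)+\tfrac{\rho}{2m}d^2(\bx).
\end{align*}
We use two textbook facts. First, for a nonempty closed convex set $Y$, the function $\frac12\dist^2(x,Y)$ is convex and $1$-smooth, with gradient $x-\Pi_Y[x]$~\cite{beck}. Second, a convex $\ell$-smooth function $\phi$ on a Euclidean space satisfies, for all $x$ and $y$,
\begin{equation}\label{eq:textbook}
\tfrac{1}{2\ell}\|\nabla\phi(x)-\nabla\phi(y)\|^2\le\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle\le\tfrac\ell2\|x-y\|^2;
\end{equation}
see~\cite[Theorem~2.1.5]{nesterov}. By the first fact,
\begin{equation}\label{eq:gradient}
\nabla G_{i,\rho}(\bx)=A^\top\nabla f_i(\bar x)+\sigma_i(B_i-A)^\top(x_i-\bar x)+\rho B_i^\top(x_i-\Pi_{X_i}[x_i]).
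\end{equation}
Reading~\eqref{eq:gradient} block by block shows that a local step of Algorithm~\ref{alg} subtracts $\gamma\bg_{i,k}$ from $\bx_{i,k}$, where
\[
\bg_{i,k}\triangleq\nabla G_{i,\rho}(\bx_{i,k})+A^\top\big(\tilde g_{i,k}-\nabla f_i(\bar x_{i,k})\big).
\]
Let $\bar\bg_k\triangleq\frac1m\sum_i\bg_{i,k}$. Communication preserves the mean of the local vectors, so for $T_r\le k<T_{r+1}$,
\begin{equation}
\bar\bx_{k+1}=\bar\bx_k-\gamma\bar\bg_k,\qquad\bx_{i,k}=\bar\bx_{T_r}-\gamma\textstyle\sum_{t=T_r}^{k-1}\bg_{i,t}.\tag{CR}\label{eq:CR}
\end{equation}

\section{Main Results}

The three assumptions below, and the hypotheses of the theorem, are those of~\cite{eby}.

\begin{assumption}\label{as:smooth}
Every $f_i$ is convex and $L_f$-smooth, and $\E[\nabla\tilde f_i(x,\xi_i)]=\nabla f_i(x)$ for all $x\in\mathbb{R}^n$.
\end{assumption}

\begin{assumption}\label{as:noise}
For some $\nu\ge0$, we have $\E[\|\nabla\tilde f_i(x,\xi_i)-\nabla f_i(x)\|^2]\le\nu^2$ for all $i$ and $x$.
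\end{assumption}

\begin{assumption}\label{as:sets}
The sets $X_1,\ldots,X_m$ are nonempty, closed, and convex.
\end{assumption}

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:smooth}--\ref{as:sets} hold, let $m,H\ge2$, and put $\sigma\triangleq\max_i\sigma_i$ and $L_{G_\rho}\triangleq\frac{L_f+\sigma(m-1)}{m}+\rho$. Run Algorithm~\ref{alg} with $\rho=\sqrt R$ and $\gamma=\gamma_0/\sqrt R$, where the constant $\gamma_0>0$ is such that $\gamma\le\min\{\frac{1}{6L_{G_\rho}},\frac{1}{5L_{G_\rho}(H-1)}\}$. Let $\bx^*$ solve~\eqref{prob}, let $\bx^*_\tau$ minimize $G_\tau$ for each $\tau\ge1$, and assume that
\begin{gather*}
Q\triangleq\sup_{\tau\ge1}\E[\|\bar\bx_0-\bx^*_\tau\|^2],\qquad
M_f\triangleq\sup_{\tau\ge1}\tfrac1m{\textstyle\sum_{i=1}^m}\|\nabla f_i(A\bx^*_\tau)\|^2,\\
M_\sigma\triangleq\sup_{\tau\ge1}\tfrac1m{\textstyle\sum_{i=1}^m}\sigma_i^2\|(B_i-A)\bx^*_\tau\|^2
\end{gather*}
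are finite. Set
\[
D\triangleq\|\nabla f(\bx^*)\|^2,\qquad M\triangleq M_f+mM_\sigma,\qquad C\triangleq\frac{Q}{2\gamma_0H}+\frac{\gamma_0H(2M+\nu^2)}{2m}.
\]
Then, for every $\epsilon>0$:

\smallskip
\noindent(i) \textbf{[Suboptimality-Upper Bound]} If $R\ge C^2/\epsilon^2$, then $\E[f(\widehat\bx_K)-f(\bx^*)]\le\epsilon$.

\smallskip
\noindent(ii) \textbf{[Feasibility]} If $R\ge4m(C+mD)/\epsilon$, then $\E[\|\widehat x^{(i)}_K-\Pi_{X_i}[\widehat x^{(i)}_K]\|^2]\le\epsilon$ for all $i\in[m]$.

\smallskip
\noindent(iii) \textbf{[Suboptimality-Lower Bound]} If $R\ge4mD(C+mD)/\epsilon^2$, then $\E[f(\widehat\bx_K)-f(\bx^*)]\ge-\epsilon$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm} contains~\cite[Theorem~4.4]{eby}. With $L\triangleq L_f+\sigma m$, the numbers of rounds given there are
\begin{align*}
\text{(i)}\quad&\mathcal{O}\Big(\tfrac{Q^2}{H^2\epsilon^2}+\tfrac{H^4M^2}{\epsilon^2}+\tfrac{H^4\nu^4}{m^2\epsilon^2}+\tfrac{LH^2\nu^2}{m^2\epsilon}\Big),\\
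\text{(ii)}\quad&\mathcal{O}\Big(\tfrac{m^2D}{\epsilon}+\tfrac{mQ}{H\epsilon}+\tfrac{mH^2M}{\epsilon}+\tfrac{H^2\nu^2}{\epsilon}+\big(\tfrac{LH^2M}{\epsilon}\big)^{2/3}+\big(\tfrac{LH^2\nu^2}{m\epsilon}\big)^{2/3}\Big),\\
\text{(iii)}\quad&\mathcal{O}\Big(\tfrac{m^2D^2}{\epsilon^2}+\tfrac{mDQ}{H\epsilon^2}+\tfrac{mDH^2M}{\epsilon^2}+\tfrac{DH^2\nu^2}{\epsilon^2}+\big(\tfrac{LDH^2M}{\epsilon^2}\big)^{2/3}+\big(\tfrac{LDH^2\nu^2}{m\epsilon^2}\big)^{2/3}\Big).
\end{align*}
Since $\gamma_0=\gamma\rho\le\frac16$, our three thresholds are, respectively,
\begin{gather*}
\mathcal{O}\Big(\tfrac{Q^2}{H^2\epsilon^2}+\tfrac{H^2M^2}{m^2\epsilon^2}+\tfrac{H^2\nu^4}{m^2\epsilon^2}\Big),\qquad
\mathcal{O}\Big(\tfrac{m^2D}{\epsilon}+\tfrac{mQ}{H\epsilon}+\tfrac{HM}{\epsilon}+\tfrac{H\nu^2}{\epsilon}\Big),\\
\mathcal{O}\Big(\tfrac{m^2D^2}{\epsilon^2}+\tfrac{mDQ}{H\epsilon^2}+\tfrac{DHM}{\epsilon^2}+\tfrac{DH\nu^2}{\epsilon^2}\Big).
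\end{gather*}
Each term is at most the term in the same position above. Both lists treat $\gamma_0$ as a constant: in both analyses, $Q$ enters through $Q/\gamma_0$. All other constants hidden in our list are absolute. The smaller powers of $H$ reflect this convention, since the stepsize condition forces $\gamma_0H\le\frac12$.
\end{remark}

\section{Convergence Analysis}

Throughout this section, Assumptions~\ref{as:smooth}--\ref{as:sets} hold and $\E[\|\bar\bx_0\|^2]<\infty$, which follows from $Q<\infty$. We abbreviate
\[
\ell\triangleq L_{G_\rho},\qquad\zeta^2(\bu)\triangleq\tfrac1m\textstyle\sum_{i=1}^m\|\nabla G_{i,\rho}(\bu)\|^2.
\]
The first lemma records basic properties of the local objectives, and the second supplies the comparison point.

\begin{lemma}\label{lem:basic}
Each $G_{i,\rho}$ is convex and $\ell$-smooth. Moreover,
\[
\E[\bg_{i,k}\mid\mathcal{F}_k]=\nabla G_{i,\rho}(\bx_{i,k}),\qquad\E[\|\bg_{i,k}\|^2\mid\mathcal{F}_k]\le\|\nabla G_{i,\rho}(\bx_{i,k})\|^2+\nu^2/m.
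\]
\end{lemma}

\begin{proof}
The three summands of $G_{i,\rho}$ are convex functions of linear images of $\bx$. By~\eqref{eq:matrices}, they are smooth with constants $L_f/m$, $\sigma_i(m-1)/m$, and $\rho$. The noise term in $\bg_{i,k}$ has conditional mean zero, and its conditional second moment is at most $\nu^2/m$ because $\|A^\top v\|^2=\|v\|^2/m$.
\end{proof}

By Lemma~\ref{lem:basic} and induction on $k$, all $\bx_{i,k}$ and $\bg_{i,k}$ are square integrable. Hence every expectation below is finite.

\begin{lemma}\label{lem:point}
Under the hypotheses of Theorem~\ref{thm}, there is a point $\bu\in X$ with $f(\bu)\le f(\bx^*)$, $\E[\|\bar\bx_0-\bu\|^2]\le Q$, and $\zeta^2(\bu)\le M/m$.
\end{lemma}

\begin{proof}
Since $Q<\infty$, the points $\bx^*_\tau$ are bounded, so they converge to some $\bu$ along a sequence $\tau\to\infty$. Passing to the limit in
\[
f(\bx^*_\tau)+\tfrac{\tau}{2m}d^2(\bx^*_\tau)\le G_\tau(\bx^*)=f(\bx^*)
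\]
gives $f(\bu)\le f(\bx^*)$ and $d(\bu)=0$. By continuity, the bounds $Q$, $M_f$, and $M_\sigma$ remain valid with $\bu$ in place of $\bx^*_\tau$. At $\bu\in X$, the last term of~\eqref{eq:gradient} is zero, and the other two are orthogonal by~\eqref{eq:matrices}. Thus $\zeta^2(\bu)\le\frac1mM_f+\frac{m-1}{m}M_\sigma\le M/m$.
\end{proof}

The next proposition is the whole analysis of the iteration.

\begin{proposition}\label{prop}
Let $\rho>0$ and $0<\gamma\le\frac{1}{2\ell H}$. For every fixed $\bu\in\mathbb{R}^{mn}$,
\[
\E[G_\rho(\widehat\bx_K)]-G_\rho(\bu)\le\frac{\E[\|\bar\bx_0-\bu\|^2]}{2\gamma K}+\gamma H\Big(\zeta^2(\bu)+\frac{\nu^2}{2m}\Big).
\]
\end{proposition}

\begin{proof}
Write $\avg Z_{i,k}\triangleq\frac{1}{mK}\sum_{i=1}^m\sum_{k=0}^{K-1}\E[Z_{i,k}]$, and let
\[
S\triangleq\avg\|\bg_{i,k}\|^2,\qquad W\triangleq\avg\|\nabla G_{i,\rho}(\bx_{i,k})-\nabla G_{i,\rho}(\bu)\|^2.
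\]
Apply~\eqref{eq:textbook} to $G_{i,\rho}$ at $x=\bx_{i,k}$, using the upper bound with $y=\bar\bx_k$ and the lower bound with $y=\bu$. Subtracting gives
\begin{align*}
G_{i,\rho}(\bar\bx_k)-G_{i,\rho}(\bu)\le{}&\langle\nabla G_{i,\rho}(\bx_{i,k}),\bar\bx_k-\bu\rangle+\tfrac\ell2\|\bx_{i,k}-\bar\bx_k\|^2\\
&-\tfrac1{2\ell}\|\nabla G_{i,\rho}(\bx_{i,k})-\nabla G_{i,\rho}(\bu)\|^2.
\end{align*}
Now average. Since $G_\rho$ is convex, $\bar\bx_k$ is $\mathcal{F}_k$-measurable, and $\bg_{i,k}$ is conditionally unbiased,
\begin{equation}\label{eq:master}
\E[G_\rho(\widehat\bx_K)]-G_\rho(\bu)\le\avg\langle\bar\bg_k,\bar\bx_k-\bu\rangle+\frac\ell2\avg\|\bx_{i,k}-\bar\bx_k\|^2-\frac{W}{2\ell}.
\end{equation}
We bound the first two terms on the right using $S$. By~\eqref{eq:CR},
\[
2\gamma\langle\bar\bg_k,\bar\bx_k-\bu\rangle=\|\bar\bx_k-\bu\|^2-\|\bar\bx_{k+1}-\bu\|^2+\gamma^2\|\bar\bg_k\|^2.
\]
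Telescoping and using $\|\bar\bg_k\|^2\le\frac1m\sum_i\|\bg_{i,k}\|^2$, we get
\begin{equation}\label{eq:first}
\avg\langle\bar\bg_k,\bar\bx_k-\bu\rangle\le\frac{\E[\|\bar\bx_0-\bu\|^2]}{2\gamma K}+\frac\gamma2S.
\end{equation}
Next, the mean $\bar\bx_k$ minimizes the sum of squared distances to the points $\bx_{i,k}$. So, for $T_r\le k<T_{r+1}$, \eqref{eq:CR} and the Cauchy--Schwarz inequality give
\[
\sum_i\|\bx_{i,k}-\bar\bx_k\|^2\le\sum_i\|\bx_{i,k}-\bar\bx_{T_r}\|^2\le\gamma^2(H-1)\sum_i\sum_{t=T_r}^{k-1}\|\bg_{i,t}\|^2.
\]
Each $t$ occurs for at most $H-1$ values of $k$, and $\gamma\ell(H-1)\le1$. Therefore
\begin{equation}\label{eq:second}
\frac\ell2\avg\|\bx_{i,k}-\bar\bx_k\|^2\le\frac{\ell\gamma^2(H-1)^2}{2}S\le\frac{\gamma(H-1)}{2}S.
\end{equation}
Inserting~\eqref{eq:first} and~\eqref{eq:second} into~\eqref{eq:master}, and using $\frac1{2\ell}\ge\gamma H$, we arrive at
\[
\E[G_\rho(\widehat\bx_K)]-G_\rho(\bu)\le\frac{\E[\|\bar\bx_0-\bu\|^2]}{2\gamma K}+\gamma H\Big(\frac S2-W\Big).
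\]
Finally, Lemma~\ref{lem:basic} and $\|v\|^2\le2\|v-w\|^2+2\|w\|^2$ give $S\le2W+2\zeta^2(\bu)+\nu^2/m$. Thus $W$ cancels, and the claim follows.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm}.} The stepsize condition gives $\gamma\ell H=\gamma\ell+\gamma\ell(H-1)\le\frac16+\frac15<\frac12$. We may therefore apply Proposition~\ref{prop} at the point $\bu$ of Lemma~\ref{lem:point}, for which $G_\rho(\bu)=f(\bu)\le f(\bx^*)$. Put
\[
\Delta\triangleq\E[f(\widehat\bx_K)-f(\bx^*)],\qquad a\triangleq\big(R\,\E[d^2(\widehat\bx_K)]\big)^{1/2}.
\]
Substituting $\rho=\sqrt R$, $\gamma=\gamma_0/\sqrt R$, and $K=RH$, and multiplying by $\sqrt R$, we obtain
\begin{equation}\label{eq:upper}
\sqrt R\,\Delta+\frac{a^2}{2m}\le C.
\end{equation}
For any $\bx$, optimality of $\bx^*$ over $X$ gives $\langle\nabla f(\bx^*),\Pi_X[\bx]-\bx^*\rangle\ge0$. By convexity of $f$,
\[
f(\bx)-f(\bx^*)\ge\langle\nabla f(\bx^*),\bx-\bx^*\rangle\ge\langle\nabla f(\bx^*),\bx-\Pi_X[\bx]\rangle\ge-\sqrt D\,d(\bx).
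\]
Taking expectations at $\bx=\widehat\bx_K$, and applying Jensen's and Young's inequalities, yields
\begin{equation}\label{eq:lower}
\sqrt R\,\Delta\ge-\sqrt D\,a\ge-mD-\frac{a^2}{4m}.
\end{equation}
Together, \eqref{eq:upper} and~\eqref{eq:lower} give $a^2\le4m(C+mD)$, and hence
\[
\Delta\le\frac{C}{\sqrt R},\qquad\sum_{i=1}^m\E[\dist^2(\widehat x^{(i)}_K,X_i)]\le\frac{4m(C+mD)}{R},\qquad\Delta\ge-\sqrt{\frac{4mD(C+mD)}{R}}.
\]
These three inequalities prove (i), (ii), and (iii), respectively.\qed

\section{CONCLUSION}

We gave a short, self-contained proof of the communication complexity theorem of~\cite{eby} for PCE-FedAvg. Applying the lower bound in~\eqref{eq:textbook} at the local iterates removes the circular dependence between the consensus error and the optimality gap. It also allows a direct comparison with a constrained solution, at which the penalty contributes nothing. The penalized minimizers appear only in Lemma~\ref{lem:point}, and only because the constants of the original theorem are defined through them.

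\end{document}
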